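\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sphere}{\mathbb{S}^2}
\newcommand{\K}{\mathcal{K}}
\newcommand{\VoI}{\mathrm{VoI}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1 \mid #2\rangle}
\newcommand{\sd}{\!\sim\!}

\title{More Valuable Information and Separable Utility\\ beyond Finite State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

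\maketitle

\begin{abstract}
With finitely many states of nature, De Lara has shown that a decision-maker~$M$ values information more than a decision-maker~$L$ if and only if $M$ is obtained from~$L$ by adding a parallel decision problem. We prove this equivalence on every standard Borel state space, for Borel utilities with bounded Borel value functions. No continuity, compactness or dominating measure is assumed. In this generality, the convexity criterion on which the finite proof rests is false. Our result is also quantitative: the largest amount by which $L$ can value information above~$M$ is exactly twice the distance from~$M$ to the additively separable extensions of~$L$. When utilities are bounded, the added problem can be taken to be a Borel proper scoring rule. Finally, we show that our measurability assumption cannot be removed: if the utilities are Borel but the value function of~$M$ is not required to be, then the equivalence is independent of the ZFC axioms of set theory.
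\end{abstract}

\section{Introduction}
\label{sec:intro}

A farmer decides how much to sow before she knows the rainfall of the season; call her decision-maker (DM)~$L$. Her neighbour, DM~$M$, runs a different business. Suppose that every weather forecast is worth at least as much to him as to her, whatever their common prior. What does this reveal about his decision problem?

For a finite set of states, De Lara gives a complete answer in~\cite{DeLara25}, restated in~\cite{DeLara26}. It is as if DM~$M$ had to solve the problem of DM~$L$ together with a second one, the two utilities being added. In geometric terms, their sets of utility acts satisfy $M=L+T$ for some~$T$. The proof has two steps. First, information is more valuable exactly when the difference of the two value functions is convex \cite{JonesOstroy,Whitmeyer}. Second, a continuous convex function on a finite dimensional simplex is the value function of some decision problem.

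Rainfall, however, is a real number, and neither step carries over to a continuum of states. To see this, let the state lie in~$[0,1]$. Suppose that DM~$L$ writes down a finite list of numbers and wins one unit if the state is on the list, while DM~$M$ has no choice to make and always gets zero. The value of a belief for~$L$ is the total mass of its atoms. The difference of the value functions is thus affine, hence convex. Yet it is the value function of no decision problem. Moreover, under the uniform prior, learning the state is worth~$1$ to~$L$ and nothing to~$M$.

We show that separability survives although the convexity criterion does not. Our results hold on any standard Borel state space, such as a Euclidean space or a space of continuous paths.
\begin{itemize}
\item For Borel utilities with bounded Borel value functions, $M$ values information more than~$L$ if and only if $M=\overline{L+T}$, where $T$ is a DM of the same class. The equivalence persists with a tolerance~$\eps$, the same on both sides (Theorem~\ref{th:main}).
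\item When utilities are bounded, $T$ amounts to reporting one's belief against a bounded Borel proper scoring rule (Proposition~\ref{pr:scoring}).
\item On countable state spaces, the convexity criterion is valid and the closure is superfluous, so that De Lara's theorem holds word for word. Both facts fail on every uncountable state space (Propositions~\ref{pr:convexity} and~\ref{pr:closure}).
\item If we only ask that utilities be Borel and value functions bounded, then ZFC can neither prove nor refute that more valuable information implies separable utility (Theorem~\ref{th:independence}).
\end{itemize}

Sect.~\ref{sec:dm} sets up decision-makers on a Borel state space and identifies their value functions. Sect.~\ref{sec:main} contains the main result. In Sect.~\ref{sec:limits}, we examine the roles of convexity, closure and measurability, and we compare with earlier work. After the conclusion in Sect.~\ref{sec:conclusion}, Appendix~\ref{app:background} states the classical theorems that we use and Appendix~\ref{app:proofs} gives the proofs.

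\section{Decision-makers on a Borel state space}
\label{sec:dm}

In~\S\ref{ss:duality}, we pair utility acts with beliefs. In~\S\ref{ss:classic}, we specify the decision problems under study. In~\S\ref{ss:value}, we characterize their value functions. The vocabulary is adapted from~\cite{DeLara25}.

\subsection{Utility acts and beliefs in duality}
\label{ss:duality}

The set~$\K$ of states is a nonempty standard Borel space. A \emph{utility act} is a bounded Borel function $x\colon\K\to\RR$, and $\BB$ is the space of utility acts. A \emph{belief} is a probability measure on~$\K$. The set $\Delta=\Delta(\K)$ of beliefs is a standard Borel space for the $\sigma$-algebra generated by the functions $p\mapsto p(E)$, with $E$ Borel. We write
\[
\pair{x}{p}=\int_\K x\dd p ,\qquad \|p-q\|=\sup_{E}|p(E)-q(E)| .
\]
Closures in~$\BB$ refer to the weakest topology that makes every expected utility $x\mapsto\pair{x}{p}$ continuous. For $G\subset\BB$ and $g\colon\Delta\to\RR$, we set
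\[
\sigma_G(p)=\sup_{x\in G}\pair{x}{p},\qquad
\theta_g=\{x\in\BB : \pair{x}{p}\le g(p),\ \forall p\in\Delta\}.
\]
The set~$G$ is \emph{comprehensive} if it contains every act that lies below one of its elements.

\begin{definition}
An \emph{(abstract) decision-maker} is a closed convex comprehensive set $G\subset\BB$ whose \emph{value function}~$\sigma_G$ is bounded on~$\Delta$.
\end{definition}

For finite~$\K$, these are the c-utility act sets of~\cite{DeLara25}. Every DM satisfies
\begin{equation}
G=\theta_{\sigma_G}.
\label{eq:bipolar}
\end{equation}
Indeed, an act outside~$G$ is strictly separated from~$G$ by a nonzero finite signed measure. This measure is nonnegative since $G$ is comprehensive, so it can be normalized into a belief.

Thus inclusion between DMs is the same as inequality between value functions. If $L$ and~$T$ are DMs, so is the closed Minkowski sum $\overline{L+T}$, with value function $\sigma_L+\sigma_T$. By~\eqref{eq:bipolar}, the \emph{star-difference} of two DMs is
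\begin{equation}
M\sd L=\{t\in\BB : t+L\subset M\}=\theta_{\sigma_M-\sigma_L}.
\label{eq:star}
\end{equation}

\subsection{Classic decision problems with Borel utility}
\label{ss:classic}

\begin{definition}
A \emph{Borel decision problem} consists of a nonempty standard Borel set~$A$ of actions and a Borel function $U\colon A\times\K\to\RR$, such that each $U(a,\cdot)$ is bounded and
\[
V_U(p)=\sup_{a\in A}\pair{U(a,\cdot)}{p}
\]
is bounded on~$\Delta$. It \emph{generates} the DM $G=\theta_{V_U}$, for which $\sigma_G=V_U$. Such a DM is called \emph{Borel generated}. It is \emph{regular} if moreover $\sigma_G$ is a Borel function, and \emph{countably generated} if $A$ can be chosen countable.
\end{definition}

The function~$U$ itself may be unbounded below. For a Borel generated DM, the sets $\{\sigma_G>s\}$ are projections of Borel sets, that is, they are analytic. Hence $\sigma_G$ is universally measurable.

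The usual models are regular. Countably generated DMs obviously are. They include the following cases.
\begin{itemize}
\item The space~$A$ is Polish, and $U$ is bounded and continuous in the action. A countable dense set of actions then suffices.
\item The space~$\K$ is Polish and $U$ is lower semicontinuous in the state. Indeed, on the separable metrizable space~$\Delta$, a supremum of lower semicontinuous functions is the supremum of countably many of them.
\item The space~$\K$ is countable. By the same argument, \emph{every} DM is then countably generated.
\end{itemize}
The list-writing DM of Sect.~\ref{sec:intro} is also regular, as the value of lists of a given length is upper semicontinuous in the belief.

\subsection{Characterization of value functions}
\label{ss:value}

The barycenter of $Q\in\Delta(\Delta)$ is the belief $\bar Q(E)=\int q(E)\dd Q(q)$. For $\eps\ge0$, we call a bounded universally measurable function $g\colon\Delta\to\RR$ \emph{$\eps$-Jensen} if
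\[
\int g\dd Q\ge g(\bar Q)-\eps,\qquad\forall Q\in\Delta(\Delta).
\]
The value function of a Borel generated DM is $0$-Jensen, because $\pair{x}{\bar Q}=\int\pair{x}{q}\dd Q(q)$ for every act~$x$. It is also continuous on every segment of~$\Delta$, being finite, convex and lower semicontinuous there. The next result is a converse, and is the key to the main theorem.

\begin{theorem}
\label{th:representation}
Let $g\colon\Delta\to\RR$ be bounded, Borel, lower semicontinuous on every segment, and $\eps$-Jensen. Then some Borel decision problem satisfies $g-\eps\le V_U\le g$. In particular, these four properties with $\eps=0$ characterize the value functions of regular DMs.
\end{theorem}

The Hahn--Banach theorem does not suffice here. It supplies affine minorants of~$g$, but an affine function of the belief need not be the expectation of any act, as the total mass of atoms shows. The proof, in~\S\ref{app:support}--\ref{app:representation}, uses Choquet's capacitability theorem instead.

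\section{More valuable information on a Borel state space}
\label{sec:main}

In~\S\ref{ss:voi}, we recall how DMs are compared, and we allow for a tolerance. The main result is in~\S\ref{ss:characterization}. In~\S\ref{ss:scoring}, we express it in terms of actions and utilities.

\subsection{Comparison of values of information}
\label{ss:voi}

Fix a complete atomless probability space $(\Omega,\mathcal F,\PP)$. An \emph{information structure} is a random variable~$\bq$ with values in~$\Delta$. Its prior $\EE[\bq]$ is the barycenter of its law. Every $Q\in\Delta(\Delta)$ is the law of an information structure. We say that $\bq'$ is a \emph{garbling} of~$\bq$ if, for some $\sigma$-algebra $\mathcal G\subset\mathcal F$ and every Borel set~$E$, we have $\bq'(E)=\EE[\bq(E)\mid\mathcal G]$ almost surely. For a Borel generated DM~$G$, the \emph{value of information} and the \emph{relative value of information} are
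\[
\VoI_G(\bq)=\EE[\sigma_G(\bq)]-\sigma_G(\EE[\bq]),\qquad
\VoI_G(\bq/\bq')=\EE[\sigma_G(\bq)]-\EE[\sigma_G(\bq')].
\]

\begin{definition}
Let $\eps\ge0$. DM~$M$ \emph{values information more than DM~$L$ up to~$\eps$} if $\VoI_M(\bq)\ge\VoI_L(\bq)-\eps$ for all~$\bq$. It does so \emph{strongly} if $\VoI_M(\bq/\bq')\ge\VoI_L(\bq/\bq')-\eps$ whenever $\bq'$ is a garbling of~$\bq$. We omit ``up to~$\eps$'' when $\eps=0$, which is the case studied in~\cite{DeLara25}.
\end{definition}

\subsection{Characterization by separable utility}
\label{ss:characterization}

Below, $M-\eps$ is the translate of~$M$ by the constant act~$-\eps$.

\begin{theorem}
\label{th:main}
Let $M$ and~$L$ be regular DMs on a standard Borel space, and let $\eps\ge0$. The following are equivalent.
\begin{enumerate}
\item\label{it:strong} $M$ values information strongly more than~$L$ up to~$\eps$.
\item\label{it:weak} $M$ values information more than~$L$ up to~$\eps$.
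\item\label{it:sum} There is a Borel generated DM~$T$ such that
\[
M-\eps\ \subset\ \overline{L+T}\ \subset\ M .
\]
\item\label{it:star} The star-difference $M\sd L$ is a DM, and these inclusions hold with $T=M\sd L$.
\end{enumerate}
When $\eps=0$, the inclusions read $M=\overline{L+T}$. The DM~$T$ is then unique, equal to $M\sd L$, and regular.
\end{theorem}

The inclusions mean that $0\le\sigma_M-\sigma_L-\sigma_T\le\eps$. Translating $T$ by a constant, we deduce that any two regular DMs satisfy
\begin{equation}
\sup_{\bq}\big(\VoI_L(\bq)-\VoI_M(\bq)\big)
=2\min_{T}\ \sup_{p\in\Delta}\big|\sigma_M(p)-\sigma_L(p)-\sigma_T(p)\big| ,
\label{eq:distance}
\end{equation}
where $T$ ranges over Borel generated DMs.

Discontinuous acts are needed in~$T$ even when the data are continuous. On $\K=[0,1]$, let $M$ be generated by the zero act, and $L$ by the acts $k\mapsto\min\{1,nk\}$, $n\in\NN$. Information is worthless to both, and $\sigma_T(p)=p(\{0\})-1$. This function is not weakly lower semicontinuous, so $T$ cannot be generated by continuous acts.

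\subsection{Separable utility in the classic setting}
\label{ss:scoring}

Let $L$ and~$M$ be regular and generated by $(A_L,U_L)$ and $(A_M,U_M)$. By Theorem~\ref{th:main}, $M$ values information more than~$L$ if and only if $V_{U_M}$ is the value function of a problem with actions $(a,a')\in A_L\times A_T$ and utility $U_L(a,k)+U_T(a',k)$, for some Borel decision problem $(A_T,U_T)$.

For bounded utilities, we can say what the second problem is, and we can work prior by prior. A \emph{proper scoring rule} is a function $S\colon\Delta\times\K\to\RR$ such that $\pair{S(p,\cdot)}{q}\le\pair{S(q,\cdot)}{q}$ for all $p,q\in\Delta$.

\begin{proposition}
\label{pr:scoring}
Suppose in addition that $U_L$ and~$U_M$ are bounded.
\begin{enumerate}
\item $M$ values information more than~$L$ if and only if, for some bounded jointly Borel proper scoring rule~$S$, the DM~$M$ is generated by the action set $A_L\times\Delta$ and the utility $U_L(a,k)+S(p,k)$.
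\item Whether or not this is the case, for every prior $p\in\Delta$,
\[
\sup_{\bq\,:\,\EE[\bq]=p}\big(\VoI_L(\bq)-\VoI_M(\bq)\big)
=\sigma_M(p)-\sigma_L(p)-\max_{t\in M\sim L}\pair{t}{p}.
\]
\end{enumerate}
\end{proposition}

\paragraph{Unbounded value functions.}
A change of weight extends the case $\eps=0$ of Theorem~\ref{th:main} to problems such as the quadratic loss $U(a,k)=-(a-k)^2$ on~$\RR$. Let $w\ge1$ be a Borel function such that $U_L/w$ and $U_M/w$ generate regular DMs; in the example, $w(k)=1+k^2$. Restrict priors to $\Delta_w=\{p:\pair{w}{p}<\infty\}$.

The mapping $p\mapsto p^w=wp/\pair{w}{p}$ is a Borel bijection from~$\Delta_w$ onto~$\Delta$, and $V_U(p)=\pair{w}{p}V_{U/w}(p^w)$. Given~$Q$ with barycenter $p\in\Delta_w$, multiply it by the density $\pair{w}{q}/\pair{w}{p}$ and take the image by $q\mapsto q^w$. This is a bijection onto the laws with barycenter~$p^w$, whose inverse is the same operation with~$1/w$. The value of~$Q$ for~$U$ is $\pair{w}{p}$ times the value of the new law for~$U/w$. Hence $M$ values information more than~$L$ if and only if $V_{U_M}=V_{U_L}+V_{U_T}$ on~$\Delta_w$, for some $U_T$ such that $U_T/w$ generates a regular DM.

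\section{Convexity, closure and measurability}
\label{sec:limits}

Theorem~\ref{th:main} differs from the finite statement in three respects: convexity of $\sigma_M-\sigma_L$ is not listed, a closure appears, and value functions are assumed to be Borel. In~\S\ref{ss:convexity} and~\S\ref{ss:independence}, we show that each of these changes is forced. In~\S\ref{ss:literature}, we discuss related work.

\subsection{Countable versus uncountable state spaces}
\label{ss:convexity}

\begin{proposition}
\label{pr:convexity}
Let $M$ and~$L$ be Borel generated. If $M$ values information more than~$L$, then $\sigma_M-\sigma_L$ is convex. The converse holds when $L$ is countably generated. On every uncountable~$\K$, the converse fails for some regular $M$ and~$L$.
\end{proposition}

\begin{proposition}
\label{pr:closure}
The sum $L+T$ of two DMs is closed in each of the following cases:
\begin{enumerate}
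\item $\K$ is countable;
\item $L$ is generated by a compact metric set of actions and a bounded utility that is continuous in the action.
\end{enumerate}
On every uncountable~$\K$, there are regular DMs $M$ and~$L$ such that $M$ values information more than~$L$, but $M\neq L+T$ for all $T\subset\BB$.
\end{proposition}

So the five conditions of De Lara's theorem are equivalent, for all pairs of regular DMs, if and only if $\K$ is countable. In particular, our results contain his.

\subsection{Value functions that are not Borel}
\label{ss:independence}

The value of information makes sense for all Borel generated DMs, so it is natural to ask whether regularity is needed. Consider the statement
\begin{quote}
$(\mathsf S)$\quad If $M$ and~$L$ are Borel generated DMs on~$\K$, and $M$ values information more than~$L$, then $M=\overline{L+T}$ for some $T\subset\BB$.
\end{quote}
Consider also the following consequence of Martin's axiom and the negation of the continuum hypothesis:
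\begin{quote}
$(\mathsf N)$\quad Every union of $\aleph_1$ Lebesgue null sets is Lebesgue null.
\end{quote}

\begin{theorem}
\label{th:independence}
Let $\K$ be an uncountable standard Borel space.
\begin{enumerate}
\item\label{it:zfc} Items~\ref{it:strong}, \ref{it:weak} and~\ref{it:star} of Theorem~\ref{th:main} remain equivalent if $M$ is regular and $L$ is only Borel generated.
\item\label{it:ma} Under~$(\mathsf N)$, they are equivalent for all Borel generated $M$ and~$L$.
\item\label{it:vl} Under G\"odel's axiom of constructibility, $(\mathsf S)$ is false. There is a counterexample in which $L$ is regular and both utilities take only the values $0$ and~$1$.
\end{enumerate}
Consequently, if ZFC is consistent, it neither proves nor refutes~$(\mathsf S)$.
\end{theorem}

In the counterexample, the state is a point of a ball in~$\RR^3$, and both DMs bet that it lies on finitely many pieces of planes. DM~$L$ may use whole planes. In certain exceptional planes, DM~$M$ may only use pieces of zero area. These planes are so sparse that an information structure detects only countably many of them, which makes information more valuable to~$M$. But there is one in almost every direction, and this rules out a summand~$T$.

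\subsection{Relation with earlier work}
\label{ss:literature}

\subsubsection*{\cite{DeLara25,DeLara26} and \cite{Whitmeyer}}

These are the closest results, and all three assume finitely many states. The case of Theorem~\ref{th:main} where $\K$ is finite and $\eps=0$ is due to De Lara, as are the strong comparison and the use of the star-difference. The convexity criterion is \cite[Theorem~3.1]{Whitmeyer} and goes back to~\cite{JonesOstroy}. For finite~$\K$, formula~\eqref{eq:distance} follows easily by taking a convex envelope; the difficulty lies in the passage to general state spaces.

\subsubsection*{\cite{DworczakKolotilin}, \cite{GneitingRaftery} and \cite{BectZhu}}

Dworczak and Kolotilin prove that Bayesian persuasion has no duality gap when the state space is compact metric and the objective is weakly upper semicontinuous. Applied to $\sigma_L-\sigma_M$, this gives a summand~$T$ made of continuous acts whenever that difference is upper semicontinuous. The example in~\S\ref{ss:characterization} shows that this hypothesis can fail even for utilities that are continuous in the state.

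Gneiting and Raftery describe proper scoring rules by convex functions that admit subtangents. In Proposition~\ref{pr:scoring}, the existence and the joint measurability of subtangents are what has to be proved.

Bect and Zhu study the gap between concavity and Jensen's inequality for functionals of a probability measure. They ask \cite[Open Problem~2]{BectZhu} whether a nonnegative measurable functional can satisfy Jensen's inequality without being an infimum of expected losses. Theorem~\ref{th:representation} excludes this for bounded functionals on standard Borel spaces that are upper semicontinuous on segments.

\subsubsection*{Borrowed ideas}

Proving a duality on compact sets, then extending it by capacitability, is the method of Kellerer~\cite{Kellerer} for optimal transport. Our use of it is in the spirit of Mokobodzki's results on separating measure-convex sets of measures, reported in~\cite{Talagrand}. Lemma~\ref{le:mazur} adds a parameter to the usual Hilbert space proof of the Mazur--Koml\'os lemma.

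The mass of atoms is Choquet's example of an affine Borel function that violates the barycenter formula; see~\cite{Phelps}. The example in Proposition~\ref{pr:closure} rests on the known fact that medial limits~\cite{Meyer} cannot be Borel; compare~\cite{Christensen}. Lemma~\ref{le:thin} is the classical construction of a thin coanalytic graph, and Lemma~\ref{le:radon} is a form of the theorem of Marstrand~\cite{Marstrand} and Falconer~\cite{Falconer} on sets containing a plane in every direction. We include their short proofs.

\section{Conclusion}
\label{sec:conclusion}

With finitely many states, more valuable information, convexity of the difference of value functions and additive separability are one and the same property. With a continuum of states, convexity is strictly weaker, while separability remains equivalent to more valuable information, exactly and approximately. For Borel utilities and bounded value functions, it is enough that the value function of the DM who values information more be Borel. Without this last condition, the answer depends on the axioms of set theory.

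\appendix

\section{Background on measure theory and set theory}
\label{app:background}

\paragraph{Standard Borel spaces.}
All facts in this paragraph and the next are in~\cite{Kechris}. Any two uncountable standard Borel spaces are Borel isomorphic, so a counterexample on one of them transfers to all. Every standard Borel space~$\K$ carries a compact metrizable topology with the same Borel sets. The space~$\Delta$ is then compact metrizable for weak convergence. If $f\colon Y\times\K\to\RR$ is Borel and each $f(y,\cdot)$ is bounded, then $(y,p)\mapsto\pair{f(y,\cdot)}{p}$ is Borel. Every atomless Borel probability on~$\K$ is isomorphic to Lebesgue measure on~$[0,1]$. Hence $(\mathsf N)$ extends to the null sets of any belief.

\paragraph{Analytic sets.}
Analytic sets are universally measurable. They are stable under countable unions, countable intersections, Borel images and Borel preimages. A nonempty analytic set is a continuous image of~$\NN^\NN$. A coanalytic set (the complement of an analytic set) is a union of $\aleph_1$ Borel sets. We also use three theorems.
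\begin{itemize}
\item \emph{Novikov.} If analytic sets $E_n$, $n\in\NN$, have empty intersection, then the space is covered by Borel sets~$B_n$ with $B_n\cap E_n=\emptyset$.
\item \emph{Lusin--Novikov.} A Borel subset of a product whose vertical sections are countable is a countable disjoint union of graphs of Borel mappings with Borel domains.
\item \emph{Kond\^o.} A coanalytic subset of a product contains a coanalytic graph with the same projection on the first factor.
\end{itemize}

\paragraph{Choquet's theorem \cite[III.27--28]{DellacherieMeyer}.}
Let $J$ be a nondecreasing real function on the subsets of a compact metrizable space. Suppose that $J(\bigcup_nH_n)=\sup_nJ(H_n)$ for increasing sequences of arbitrary sets, and that $J(\bigcap_nC_n)=\inf_nJ(C_n)$ for decreasing sequences of compact sets. Then $J(H)=\sup\{J(C):C\subset H\text{ compact}\}$ for every analytic set~$H$.

\paragraph{Minimax theorem \cite{Fan}.}
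Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space and $Y$ a nonempty convex set. If $F\colon X\times Y\to\RR$ is concave and upper semicontinuous in~$x$, and convex in~$y$, then $\max_x\inf_yF=\inf_y\max_xF$.

\paragraph{Set theory \cite[Chapters~13, 16, 25, 26]{Jech}.}
If ZFC is consistent, it remains so after adding either~$(\mathsf N)$ or the axiom of constructibility. Under the latter, every uncountable Polish space~$Y$ has a well-ordering~$\prec$ of type~$\omega_1$ such that
\begin{equation}
\big\{(u,y)\in Y\times Y^\NN : \{y_n:n\in\NN\}=\{v:v\prec u\}\big\}
\label{eq:good}
\end{equation}
is the projection of a coanalytic subset of $Y\times Y^\NN\times\NN^\NN$.

\section{Technical Propositions and proofs}
\label{app:proofs}

\subsection{Borel families of supporting acts}
\label{app:support}

For $c>0$, let $\mathcal F_c$ be the set of Borel functions $f\colon\Delta\times\K\to[0,c]$, and write $f_p=f(p,\cdot)$.

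\begin{lemma}
\label{le:mazur}
For every sequence $(f^n)$ in~$\mathcal F_c$, there is a sequence $(e^n)$ in~$\mathcal F_c$ such that, for each $p\in\Delta$, the function~$e^n_p$ is a convex combination of the $f^j_p$, $j\ge n$, and $(e^n_p)$ converges $p$-almost surely.
\end{lemma}

\begin{proof}
Enumerate the countable set~$\mathcal C_n$ of rational convex combinations of the $f^j$, $j\ge n$. The functions $\rho_n(p)=\inf_{e\in\mathcal C_n}\|e_p\|^2_{L^2(p)}$ are Borel and increase to a limit $\rho(p)\le c^2$. Let $N_n(p)$ be the least $j\ge n$ such that $\rho_j(p)>\rho(p)-4^{-n}$. It is nondecreasing in~$n$. Set $e^n_p=e_p$, where $e$ is the first element of $\mathcal C_{N_n(p)}$ such that $\|e_p\|^2_{L^2(p)}<\rho(p)+4^{-n}$. This choice is constant on the pieces of a countable Borel partition of~$\Delta$, so $e^n\in\mathcal F_c$.

The midpoint of $e^n_p$ and~$e^{n+1}_p$ comes from~$\mathcal C_{N_n(p)}$. By the parallelogram law,
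\[
\|e^n_p-e^{n+1}_p\|^2_{L^2(p)}\le4\big(\rho(p)+4^{-n}\big)-4\big(\rho(p)-4^{-n}\big)=8\cdot4^{-n}.
\]
The increments have summable norms, whence almost sure convergence.
\end{proof}

For a bounded universally measurable $g\colon\Delta\to\RR$ and $c>0$, we define
\begin{equation}
g_c(p)=\inf_{Q\in\Delta(\Delta)}\Big(\int g\dd Q+c\,\|\bar Q-p\|\Big)\le g(p).
\label{eq:gc}
\end{equation}

\begin{proposition}
\label{pr:support}
Let $g$ and~$c$ be as above, let $B\subset\Delta$ be Borel, and let $h\colon B\to\RR$ be bounded and Borel, with $h\le g_c$ on~$B$. Assume one of the following:
\begin{itemize}
\item[(a)] every set $\{g<s\}$ is analytic;
\item[(b)] every set $\{g<s\}$ is a union of $\aleph_1$ analytic sets, $B$ is a singleton, and $(\mathsf N)$ holds.
\end{itemize}
Then there is a bounded Borel function $t\colon B\times\K\to\RR$ such that
\[
t(p,\cdot)\in\theta_g\quad\text{and}\quad\pair{t(p,\cdot)}{p}=h(p),\qquad\forall p\in B.
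\]
\end{proposition}

\begin{proof}
Give $\K$ a compact metrizable topology with the same Borel sets. Fix $R>\sup|g|+\sup|h|$ and consider the compact space $X=\Delta\times\Delta\times[-R,R]$. For $H\subset X$, set
\[
J(H)=\inf_{f\in\mathcal F_c}\ \sup_{(p,q,r)\in H}\big(r+\pair{f_p}{q-p}\big).
\]
In this proof, a supremum over the empty set equals $-R-c$. The function~$J$ is then nondecreasing. Let
\[
H^*=\{(p,q,r)\in X : p\in B,\ r<h(p)-g(q)\}.
\]
It is enough to find $f\in\mathcal F_c$ such that
\begin{equation}
r+\pair{f_p}{q-p}\le0,\qquad\forall(p,q,r)\in H^*.
\label{eq:goal}
\end{equation}
Indeed, letting $r$ increase to $h(p)-g(q)$, we see that $t(p,\cdot)=f_p-\pair{f_p}{p}+h(p)$ then has the required properties.

\medskip\noindent$\bullet$ \emph{Step 1: increasing sequences.}
Let $H_n$ increase to~$H$, and let $\alpha=\sup_nJ(H_n)$. Choose $f^n\in\mathcal F_c$ with $r+\pair{f^n_p}{q-p}\le\alpha+1/n$ on~$H_n$. Take $(e^n)$ from Lemma~\ref{le:mazur}, and set $f=\liminf_ne^n\in\mathcal F_c$.

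Fix $(p,q,r)\in H$. For all large~$n$, we have $r+\pair{e^n_p}{q-p}\le\alpha+1/n$. Fatou's lemma gives $\pair{f_p}{q}\le\liminf_n\pair{e^n_p}{q}$, and dominated convergence gives $\pair{f_p}{p}=\lim_n\pair{e^n_p}{p}$. Hence $r+\pair{f_p}{q-p}\le\alpha$, and $J(H)=\alpha$. Applied to a constant sequence, this argument also shows that the infimum defining~$J$ is always attained.

\medskip\noindent$\bullet$ \emph{Step 2: compact sets.}
Let $\Phi$ be the set of continuous functions $\K\to[0,c]$. For a compact set $C\subset X$, with sections $C_p=\{(q,r):(p,q,r)\in C\}$, set
\[
j(p,C)=\inf_{\varphi\in\Phi}\ \sup_{(q,r)\in C_p}\big(r+\pair{\varphi}{q-p}\big).
\]
We claim that, if compact sets~$C^n$ decrease to~$C$, then
\begin{equation}
\inf_nJ(C^n)\le\sup_pj(p,C)\le J(C).
\label{eq:compact}
\end{equation}
As $J$ is nondecreasing, the three terms are then equal.

For the second inequality, let $f$ attain~$J(C)$, and fix $p$ and $\eta>0$. By Lusin's theorem, $f_p$ is continuous on a compact set~$F$ with $p(\K\setminus F)\le\eta/c$. The function $u=f_p\mathbf 1_F$ is upper semicontinuous, $u\le f_p$, and $\pair{u}{p}\ge\pair{f_p}{p}-\eta$. Take $\varphi_n\in\Phi$ decreasing to~$u$. The open sets
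\[
\{(q,r): r+\pair{\varphi_n}{q}-\pair{u}{p}<J(C)+2\eta\}
\]
increase and cover~$C_p$, so one of them contains~$C_p$. Since $\pair{\varphi_n}{p}\ge\pair{u}{p}$, we get $j(p,C)\le J(C)+2\eta$.

For the first inequality, let $\alpha>\sup_pj(p,C)$. For $\varphi\in\Phi$ and $n\in\NN$, let $O_{\varphi,n}$ be the set of~$p$ such that $r+\pair{\varphi}{q-p}<\alpha$ on~$C^n_p$. It is open, because its complement is the projection of a compact set. These sets cover~$\Delta$: given~$p$, some $\varphi$ satisfies the strict inequality on~$C_p$, hence on~$C^n_p$ for large~$n$ by compactness. Take a finite subcover $(O_{\varphi_i,n_i})_i$, and let $f_p=\varphi_i$ for the first~$i$ such that $p\in O_{\varphi_i,n_i}$. This $f\in\mathcal F_c$ shows that $J(C^n)\le\alpha$ for $n=\max_in_i$.

\medskip\noindent$\bullet$ \emph{Step 3: analytic subsets of~$H^*$.}
Let $C\subset H^*$ be compact, and let $p$ be such that $C_p\ne\emptyset$, so that $p\in B$. For a probability~$\Pi$ on~$C_p$, denote by~$Q_\Pi$ the law of~$q$ under~$\Pi$. By the minimax theorem,
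\begin{align*}
j(p,C)
&=\max_\Pi\ \inf_{\varphi\in\Phi}\Big(\int r\dd\Pi+\pair{\varphi}{\bar Q_\Pi-p}\Big)
=\max_\Pi\Big(\int r\dd\Pi-c\,\|\bar Q_\Pi-p\|\Big)\\
&\le\sup_\Pi\Big(h(p)-\int g\dd Q_\Pi-c\,\|\bar Q_\Pi-p\|\Big)
\le h(p)-g_c(p)\le0 .
\end{align*}
So $J(C)\le0$ by Step~2. By Steps~1 and~2, Choquet's theorem applies to~$J$. Therefore $J(H)\le0$ for every analytic set $H\subset H^*$.

\medskip\noindent$\bullet$ \emph{Step 4: conclusion.}
We have
\[
H^*=\bigcup_{s\in\QQ}\{(p,q,r)\in X: p\in B,\ g(q)<s,\ r<h(p)-s\}.
\]
In case~(a), the set~$H^*$ is analytic, and a function attaining $J(H^*)$ satisfies~\eqref{eq:goal}.

In case~(b), write $B=\{p\}$. Since countable unions of analytic sets are analytic, $H^*$ is the union of an increasing family $(H_\xi)_{\xi<\omega_1}$ of analytic sets. Call a Borel function $\varphi\colon\K\to[0,c]$ \emph{$\xi$-admissible} if $r+\pair{\varphi}{q-p}\le0$ on~$H_\xi$. Let $W_\xi\subset L^2(p)$ be the set of classes of $\xi$-admissible functions. It is bounded and convex, and it is nonempty by Steps~1 and~3. It is also norm closed: from a convergent sequence, extract a $p$-almost surely convergent one and take the lower limit of admissible versions, as in Step~1.

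So the $W_\xi$ form a decreasing family of nonempty weakly compact sets, and they have a common element. Let $\varphi\colon\K\to[0,c]$ be a Borel version of it, and $\varphi_\xi$ a $\xi$-admissible version. By~$(\mathsf N)$, a single Borel $p$-null set~$N$ contains all the sets $\{\varphi\ne\varphi_\xi\}$. The function $f_p=\varphi\mathbf 1_{\K\setminus N}$ lies below every~$\varphi_\xi$ and has the same integral under~$p$. It is therefore $\xi$-admissible for all~$\xi$, which is~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:representation}}
\label{app:representation}

\begin{lemma}
\label{le:segment}
If $g$ is $\eps$-Jensen and lower semicontinuous on every segment, then $\sup_{c\in\{1,2,\dots\}}g_c(p)\ge g(p)-\eps$ for all $p\in\Delta$.
\end{lemma}

\begin{proof}
Let $\beta>\sup_cg_c(p)$. As $g$ is bounded, taking $c$ large in~\eqref{eq:gc} gives laws~$Q_n$, $n\ge1$, such that $\int g\dd Q_n<\beta$ and $\|\bar Q_n-p\|\le4^{-n}$. We now move their barycenters onto a single segment.

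The measure $\sum_{n\ge1}2^n(\bar Q_n-p)^+$ has mass at most~$1$, so it lies below some belief~$\nu$. Then $\nu_n=\nu-2^n(\bar Q_n-p)$ is a belief, and
\[
Q'_n=\frac{Q_n+2^{-n}\delta_{\nu_n}}{1+2^{-n}}
\qquad\text{has barycenter}\qquad
p_n=\frac{p+2^{-n}\nu}{1+2^{-n}} .
\]
The beliefs~$p_n$ tend to~$p$ along the segment $[p,\nu]$. Hence
\[
g(p)-\eps\le\liminf_ng(p_n)-\eps\le\liminf_n\int g\dd Q'_n\le\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:representation}]
For integers $i,c\ge1$, let $h_i=g-\eps-1/i$ and $E_{i,c}=\{g_c<h_i\}$. This set is analytic, being the projection of the Borel set of pairs $(p,Q)$ such that $\int g\dd Q+c\|\bar Q-p\|<h_i(p)$. By Lemma~\ref{le:segment}, $\bigcap_cE_{i,c}=\emptyset$. Novikov's theorem gives Borel sets~$B_{i,c}$ such that $\bigcup_cB_{i,c}=\Delta$ and $h_i\le g_c$ on~$B_{i,c}$.

Let $t_{i,c}$ be given by case~(a) of Proposition~\ref{pr:support} for $B_{i,c}$ and~$h_i$. Define
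\[
A=\{(i,c,p):p\in B_{i,c}\},\qquad U\big((i,c,p),k\big)=t_{i,c}(p,k).
\]
All these acts lie in~$\theta_g$, so $V_U\le g$. For each $i$ and~$p$, some action $(i,c,p)$ has expected utility $h_i(p)$ under~$p$, so $V_U\ge g-\eps$. The necessity of the four properties was observed in~\S\ref{ss:value}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

From now on, we write $D=\sigma_M-\sigma_L$. This function is bounded, universally measurable and continuous on segments. Since
\begin{equation}
\VoI_M(\bq)-\VoI_L(\bq)=\EE[D(\bq)]-D(\EE[\bq]),
\label{eq:D}
\end{equation}
Item~\ref{it:weak} says that $D$ is $\eps$-Jensen. The first two points below do not use regularity.

\begin{proof}
\noindent$\bullet$ \emph{Items~\ref{it:strong} and~\ref{it:weak} are equivalent.}
The constant $\EE[\bq]$ is a garbling of~$\bq$, so Item~\ref{it:strong} implies Item~\ref{it:weak}. Conversely, let $\bq'$ be a garbling of~$\bq$, and let $Q_p$ be a regular conditional law of~$\bq$ given $\bq'=p$. We have $\EE[\bq(E)\mid\bq']=\bq'(E)$ for each Borel set~$E$. Using a countable generating algebra, we get $\bar Q_p=p$ for almost all~$p$. The function~$D$ agrees with a Borel function outside a Borel set that is null for the law of~$\bq$, hence for almost all~$Q_p$. So we may disintegrate, and
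\[
\EE[D(\bq)]=\EE\Big[\int D\dd Q_{\bq'}\Big]\ge\EE[D(\bq')]-\eps .
\]

\noindent$\bullet$ \emph{Item~\ref{it:star} implies Item~\ref{it:weak}.}
For $t\in M\sd L$, \eqref{eq:star} gives $\int D\dd Q\ge\pair{t}{\bar Q}$. The supremum of the right-hand side over~$t$ is at least $D(\bar Q)-\eps$.

\medskip\noindent$\bullet$ \emph{Item~\ref{it:weak} implies Item~\ref{it:sum}.}
By regularity, $D$ is Borel. Theorem~\ref{th:representation} gives a Borel generated~$T$ with $D-\eps\le\sigma_T\le D$. By~\eqref{eq:bipolar}, these are the two inclusions.

\medskip\noindent$\bullet$ \emph{Item~\ref{it:sum} implies Item~\ref{it:star}.}
The set $M\sd L=\theta_D$ is closed, convex and comprehensive, and it contains~$T$. Hence $D-\eps\le\sigma_{M\sim L}\le D$.

\medskip
Finally, when $\eps=0$, we have $\sigma_T=D$. So $T=\theta_D$ by~\eqref{eq:bipolar}, and $T$ is regular.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:scoring}}

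\begin{proof}
As utilities are bounded, there is $c>0$ such that $|D(p)-D(q)|\le c\|p-q\|$ for all $p,q$.
\begin{enumerate}
\item If $D$ is $0$-Jensen, then $\int D\dd Q+c\|\bar Q-p\|\ge D(\bar Q)+c\|\bar Q-p\|\ge D(p)$, so $D_c=D$. Apply Proposition~\ref{pr:support} with $B=\Delta$ and $g=h=D$. The resulting function $S=t$ satisfies $\pair{S(p,\cdot)}{q}\le D(q)=\pair{S(q,\cdot)}{q}$. So $S$ is proper, and the utility $U_L+S$ has value function $\sigma_L+D=\sigma_M$. The converse follows from Theorem~\ref{th:main}.

\item Let $h=\inf\{\int D\dd Q:\bar Q=p\}$. By~\eqref{eq:D}, the left-hand side of the formula is $D(p)-h$. Every $t\in\theta_D$ satisfies $\pair{t}{p}\le h$. By Proposition~\ref{pr:support} with $B=\{p\}$, equality holds for some $t\in\theta_D$ as soon as $h\le D_c(p)$.

To check this, take any~$Q$ with $\eta=\|\bar Q-p\|>0$. Let $\varphi\colon\K\to[0,1]$ be a Borel density of $\bar Q\wedge p$ with respect to~$\bar Q$, and let $\nu=(p-\bar Q\wedge p)/\eta\in\Delta$. Let $Q'$ be the image of~$Q$ by
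\[
q\mapsto q'=\varphi q+(1-\pair{\varphi}{q})\nu .
\]
Its barycenter is $\bar Q\wedge p+\eta\nu=p$. Moreover $\|q-q'\|\le1-\pair{\varphi}{q}$, and this bound has mean~$\eta$ under~$Q$. Hence $h\le\int D\dd Q'\le\int D\dd Q+c\eta$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proofs of Propositions~\ref{pr:convexity} and~\ref{pr:closure}}

\begin{proof}[Proof of Proposition~\ref{pr:convexity}]
A $0$-Jensen function is convex, as we see from two-point laws. Conversely, suppose that $D$ is convex and that $\sigma_L=\sup_{i\ge1}\pair{l_i}{\cdot}$. Fix $\bq$ and~$n$. Let $\Omega_i$ be the event that $i$ is the first maximizer of $\pair{l_i}{\bq}$ among $1,\dots,n$. Discarding null events, set $p_i=\EE[\bq\mid\Omega_i]$. As $\sigma_M$ is $0$-Jensen and $D$ is convex,
\[
\EE[\sigma_M(\bq)]\ge\sum_i\PP(\Omega_i)\big(\sigma_L(p_i)+D(p_i)\big)
\ge\EE\big[\max_{i\le n}\pair{l_i}{\bq}\big]+D(\EE[\bq]).
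\]
Monotone convergence in~$n$ gives $\EE[D(\bq)]\ge D(\EE[\bq])$. The counterexample is the one in Sect.~\ref{sec:intro}, with $\bq$ the Dirac mass at a uniformly distributed point.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:closure}]
\noindent$\bullet$ \emph{Countable states.}
Here $\BB$ is $\ell^\infty(\K)$ with its weak$^*$ topology. All acts of $L$ and~$T$ are bounded above by some $b\ge0$. If $\|l+t\|_\infty\le\rho$, then $l$ and~$t$ have norm at most $\rho+b$. Hence the intersection of $L+T$ with each closed ball centered at~$0$ is weak$^*$ compact. By the Krein--\v Smulian theorem, the convex set $L+T$ is closed.

\medskip\noindent$\bullet$ \emph{Compact actions.}
Let $m\in\overline{L+T}$. For a probability~$\alpha$ on~$A_L$, the act $l_\alpha=\int U_L(a,\cdot)\dd\alpha(a)$ belongs to~$L$. The function $F(\alpha,p)=\pair{l_\alpha-m}{p}+\sigma_T(p)$ is affine and continuous in~$\alpha$, convex in~$p$, and satisfies $\max_\alpha F(\alpha,p)\ge0$ for all~$p$. By the minimax theorem, $F(\alpha,\cdot)\ge0$ for some~$\alpha$. This means that $m-l_\alpha\in T$.

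\medskip\noindent$\bullet$ \emph{Counterexample.}
Let $\K=\{0,1\}^\NN$ be the set of subsets of~$\NN$, and let $x_n(k)=\mathbf 1_{n\in k}$. The functions
\[
g(p)=\limsup_n\pair{x_n}{p},\qquad g'(p)=\limsup_n\pair{1-x_n}{p}
\]
are bounded, Borel and Lipschitz for~$\|\cdot\|$. They are $0$-Jensen by Fatou's lemma. By Theorem~\ref{th:representation}, $L=\theta_g$ and $M=\theta_{g+g'}$ are regular DMs with value functions $g$ and $g+g'$. Then $D=g'$, so $M$ values information more than~$L$. The constant act~$1$ belongs to~$M$.

Suppose that $M=L+T$. Then $T\subset\theta_{g'}$, so there is $l\in\theta_g$ with $1-l\in\theta_{g'}$. This forces $\pair{l}{p}=\lim_n\pair{x_n}{p}$ whenever the limit exists. Taking $p=\frac1r\sum_{i=1}^r\delta_{k^i}$, we get
\[
\sum_{i=1}^rl(k^i)=1\quad\text{whenever each large enough $n$ lies in exactly one of } k^1,\dots,k^r .
\]
The case $r=2$ shows that $l$ is invariant under finite changes of its argument. By the topological zero-one law \cite[8.47]{Kechris}, a Borel set with this invariance is meager or comeager. So $l$ equals a constant~$\gamma$ on a comeager set. For $r\ge2$, the mappings $\pi\mapsto\pi^{-1}(i)$ from $\{1,\dots,r\}^\NN$ to~$\K$ are continuous and open, so they pull back comeager sets to comeager sets. Thus some partition of~$\NN$ into $r$ pieces has $l=\gamma$ on every piece. We obtain $2\gamma=1=3\gamma$, a contradiction.
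\end{proof}

\subsection{Proof of Theorem~\ref{th:independence}}

\begin{proof}[Proof of Items~\ref{it:zfc} and~\ref{it:ma}]
In view of~\S\ref{app:main}, we only have to show that $\sigma_{\theta_D}\ge D-\eps$ when $D$ is $\eps$-Jensen. We have
\[
\{D<s\}=\bigcup_{r\in\QQ}\{\sigma_L>r\}\cap\{\sigma_M\le r+s\}.
\]
This set is analytic if $\sigma_M$ is Borel. In general, $\{\sigma_M\le r+s\}$ is coanalytic, so $\{D<s\}$ is a union of $\aleph_1$ analytic sets. Fix $p\in\Delta$ and $h<D(p)-\eps$. Lemma~\ref{le:segment} gives~$c$ with $h\le D_c(p)$. Apply Proposition~\ref{pr:support} with $B=\{p\}$, in case~(a) for Item~\ref{it:zfc} and in case~(b) for Item~\ref{it:ma}. We get $t\in\theta_D$ with $\pair{t}{p}=h$.
\end{proof}

We turn to the counterexample. Let $\K$ be the closed ball of center~$0$ and radius~$2$ in~$\RR^3$, let $\Sphere$ be the unit sphere, and let $Z=\Sphere\times[\frac12,1]$. For $z=(u,s)\in Z$, let $\mu_z$ be the area measure on the disc
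\[
P_z=\{k\in\K:u\cdot k=s\}.
\]
Each disc has area at least~$3\pi$. For $z\ne z'$, the set $P_z\cap P_{z'}$ lies in a line, so the measures~$\mu_z$ are mutually singular. Both $P_z$ (for the Hausdorff metric) and~$\mu_z$ (for weak convergence) depend continuously on~$z$.

\begin{lemma}
\label{le:thin}
Under the axiom of constructibility, there is a coanalytic set $\Gamma\subset Z$ that is null for every finite atomless Borel measure, and whose projection on~$\Sphere$ omits only one point.
\end{lemma}

\begin{proof}
Use~\eqref{eq:good} with $Y=\Sphere$, and apply Kond\^o's theorem. We obtain a coanalytic set~$\Gamma$, the graph of a mapping $u\mapsto(y,w)\in Y^\NN\times\NN^\NN$, where $y$ enumerates the predecessors of~$u$. It is defined for all~$u$ except the least one.

Suppose that a finite atomless measure~$\kappa$ gives positive mass to~$\Gamma$, hence to a Borel set $F\subset\Gamma$. The pairs $\big((u,y,w),(u',y',w')\big)\in F\times F$ such that $u'\in\{u\}\cup\{y_n:n\in\NN\}$ form a Borel set. Its vertical sections are countable, since $F$ is a graph. By Fubini's theorem, this set and its mirror image are $\kappa\otimes\kappa$-null. But they cover $F\times F$, a contradiction. It remains to identify $Y^\NN\times\NN^\NN$ with $[\frac12,1]$ by a Borel isomorphism.
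\end{proof}

\begin{lemma}
\label{le:radon}
Let $E\subset\K$ be Borel. Suppose that, for almost every $u\in\Sphere$, there is $s\in[\frac12,1]$ such that $\mu_{(u,s)}(\K\setminus E)=0$. Then $\vol(E)\ge1$.
\end{lemma}

\begin{proof}
For a smooth compactly supported function~$\varphi$ on~$\RR^3$, let $I\varphi(u,s)$ be its integral over the plane $\{u\cdot k=s\}$. With the convention $\hat\varphi(\xi)=\int e^{-2i\pi\xi\cdot k}\varphi(k)\dd k$, the Fourier transform of $I\varphi(u,\cdot)$ is $\rho\mapsto\hat\varphi(\rho u)$. Fourier inversion and polar coordinates give
\[
\int_{\Sphere}\sup_s|I\varphi(u,s)|\dd u
\le2\int_{\RR^3}\frac{|\hat\varphi(\xi)|}{|\xi|^2}\dd\xi
\le8\pi\|\varphi\|_{L^1}+4\sqrt\pi\,\|\varphi\|_{L^2}.
\]
For the last bound, use $|\hat\varphi|\le\|\varphi\|_{L^1}$ on $\{|\xi|\le1\}$, and the Cauchy--Schwarz inequality and Plancherel's theorem on $\{|\xi|>1\}$.

Let $O\supset E$ be a bounded open set, and let such functions $\varphi\ge0$ increase to~$\mathbf 1_O$. By monotone convergence, $4\pi\cdot3\pi\le8\pi\vol(O)+4\sqrt{\pi\vol(O)}$, which forces $\vol(O)\ge1$. Outer regularity gives the result.
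\end{proof}

\begin{proof}[Proof of Item~\ref{it:vl}]
\noindent$\bullet$ \emph{The two decision-makers.}
Let $\Gamma$ be as in Lemma~\ref{le:thin}. Consider the following families of nonempty compact sets:
\begin{align*}
\mathcal P_L&=\{P_z:z\in Z\},\\
\mathcal P_M&=\{P_z:z\in Z\setminus\Gamma\}\cup\{F:F\subset P_z\text{ and }\mu_z(F)=0\text{ for some }z\in Z\}.
\end{align*}
Each DM picks finitely many sets in the corresponding family, and gets~$1$ if the state lies in their union and~$0$ otherwise.

The set $Z\setminus\Gamma$ is analytic, and the function $(\mu,F)\mapsto\mu(F)$ is upper semicontinuous. So both families are analytic in the space of compact subsets of~$\K$, and are continuous images of~$\NN^\NN$. Take finite sequences in~$\NN^\NN$ as actions. Since the relation $k\in F$ is closed, both utilities are Borel. For each~$n$, the function $p\mapsto\max_{z\in Z^n}p(P_{z_1}\cup\dots\cup P_{z_n})$ is upper semicontinuous, so $L$ is regular.

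\medskip\noindent$\bullet$ \emph{The difference of the value functions.}
Let $p^z$ be the part of~$p$ that is absolutely continuous with respect to~$\mu_z$, and let $m(p,z)=p^z(\K)$. By mutual singularity, $\sum_zp^z\le p$, with at most countably many nonzero terms. We claim that
\begin{equation}
D(p)=-\sum_{z\in\Gamma}m(p,z).
\label{eq:Dexample}
\end{equation}
Extend $\sigma_L$ and~$\sigma_M$ to finite nonnegative measures, as suprema of the masses of finite unions. They are additive, since finite unions form upward directed families. Split $p=p'+p''$ with $p'=\sum_{z\in\Gamma}p^z$.

We have $\sigma_L(p')=p'(\K)$. We also have $\sigma_M(p')=0$, because every set in~$\mathcal P_M$ is $\mu_z$-null for all $z\in\Gamma$. Next, for $z\in\Gamma$, the measure $p''\le p-p^z$ is singular to~$\mu_z$. By inner regularity, compact $\mu_z$-null subsets of~$P_z$ carry as much of the $p''$-mass of~$P_z$ as we wish. Hence $\sigma_M(p'')\ge\sigma_L(p'')$. The reverse inequality holds since every set in~$\mathcal P_M$ lies in a disc. This proves~\eqref{eq:Dexample}.

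\medskip\noindent$\bullet$ \emph{$M$ values information more than~$L$.}
The function~$m$ is Borel, because
\[
m(p,z)=\sup_n\,(p\wedge n\mu_z)(\K)=\sup_n\ \inf_\varphi\big(\pair{\varphi}{p}+n\pair{1-\varphi}{\mu_z}\big),
\]
where $\varphi$ ranges over the continuous functions $\K\to[0,1]$. By the Lusin--Novikov theorem applied to $\{m>0\}$, the function $q\mapsto\sum_{z\in N}m(q,z)$ is Borel for each Borel set $N\subset Z$.

Fix $Q\in\Delta(\Delta)$, and define a finite Borel measure on~$Z$ by
\[
\kappa(N)=\int\sum_{z\in N}m(q,z)\dd Q(q).
\]
Let $Z_0$ be its countable set of atoms. By Lemma~\ref{le:thin}, $\Gamma\setminus Z_0$ lies in a Borel $\kappa$-null set. So, for $Q$-almost every~$q$, the sum in~\eqref{eq:Dexample} can be restricted to $\Gamma\cap Z_0$.

For a given~$z$, let $N_z\subset\K$ be a Borel $\mu_z$-null set that carries the part of~$\bar Q$ singular to~$\mu_z$. Then
\[
m(\bar Q,z)=\bar Q(\K\setminus N_z)=\int q(\K\setminus N_z)\dd Q(q)\ge\int m(q,z)\dd Q(q).
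\]
Summing over the countable set $\Gamma\cap Z_0$, we obtain
\[
\int D\dd Q\ge-\sum_{z\in\Gamma\cap Z_0}m(\bar Q,z)\ge D(\bar Q).
\]
So $D$ is $0$-Jensen, as required.

\medskip\noindent$\bullet$ \emph{There is no summand.}
Suppose that $M=\overline{L+T}$ for some $T\subset\BB$, so that $\sigma_T=D$. Let $t\in T$. Testing on Dirac masses gives $t\le0$. For $z\in\Gamma$, we have $\mu_z(\{t>-1\})=0$. Otherwise, the normalized restriction~$p$ of~$\mu_z$ to that set would satisfy $\pair{t}{p}>-1=D(p)$.

By Lemmas~\ref{le:thin} and~\ref{le:radon}, the set $\{t\le-1\}$ has volume at least~$1$. So the uniform belief~$\lambda$ on the ball satisfies $\pair{t}{\lambda}\le-1/\vol(\K)$ for all $t\in T$. Hence $\sigma_T(\lambda)<0$, whereas $D(\lambda)=0$ by~\eqref{eq:Dexample}. This contradiction completes the proof.
\end{proof}

\end{document}
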